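# Asymptotically Exact Regret for Scheduling Many Users under Reactive Channels and Bounded Feedback Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base-station serves $M$ of $K$ users in each slot. The channels may react to its past decisions, and each outcome is reported at most $d$ slots late. Huang and Huang [1] gave a scheduler with regret $O(\sqrt{MK}(\sqrt T+\sqrt{D\log D}))$, where $D\le dT$ is the total delay. We determine how far this can be improved, down to the leading constant, when $T$ and $d$ are known, $T\to\infty$, and $m=\min\{M,K-M\}$ is large. Let $f_d$ be the positive solution of $f(p)f''(p)=-(d+1/p)$ with $f(0)=f(1)=0$. We prove that the minimax pseudo-regret is asymptotically at most $\frac K2 f_d(M/K)\sqrt T$, and at least $1-O(\sqrt{(\ln m)/m})$ times this value. The lower bound comes from channels that keep their state until the base-station hears about it. The upper bound comes from a scheduler in which late feedback overwrites the current state.**

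***Index Terms*—wireless scheduling, semi-bandits, delayed feedback, minimax regret, lower bounds**

## I. Introduction

A wireless scheduler learns about a link only by using it, and the acknowledgement takes time to return. Huang and Huang [1] modeled these two obstacles as an adversarial $M$-set semi-bandit with delayed feedback. Their algorithm `Banker-OMD-Scheduling` has regret $O(\sqrt{MK}(\sqrt T+\sqrt{D\log D}))$. They gave no lower bound.

In this paper, we ask exactly how much throughput the two obstacles cost together. The question is most delicate when a constant fraction of the users is served, because partial observation and a delay of a few slots then have costs of the same order. We assume that all delays are at most a known number $d$, and we allow the channels to depend on past schedules.

The answer is given by the boundary value problem

$$f_d(p)f_d''(p)=-\Big(d+\frac1p\Big),\qquad f_d(0)=f_d(1)=0. \tag{1}$$

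For fixed $K,M,d$ and $T\to\infty$, we show that the minimax regret is at most $(1+o(1))\frac K2f_d(M/K)\sqrt T$. We also construct an environment that forces all but an $O(\sqrt{(\ln m)/m})$ fraction of this regret, where $m=\min\{M,K-M\}\ge2$ and the implied constant is absolute. The same function governs overlapping interference constraints with large capacities, if each transmission has cost $1/2$. Finally, for large $M\le K/2$ and constant delay, we show that `Banker-OMD-Scheduling` itself has regret $\Omega(\sqrt{MK(T+D)})$. Its dependence on the delay therefore cannot be improved by a better analysis, except for the logarithm.

Earlier results mostly concern the order of the regret. Without delay, the order is known for every $M$ [3], [4]. With uniform delay, it is known for $M=1$ [5], [6]. The closest work is by van der Hoeven et al. [7]. For oblivious environments, they prove an upper bound with leading term $12\sqrt{M(KT+MD)\ln(K/M)}$ and, for $M\le K/2$, a lower bound $\Omega(\sqrt{MKT}+M\sqrt{dT})$. Constants have been studied for $M=1$ without delay, through the upper bound $\sqrt{2KT}$ [8], [9] and through partial differential equations [10], [11]. To our knowledge, matching constants for multiple plays were not known even without delay.

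We build on several existing ideas. Weinberger and Ordentlich [12] used block-constant sequences and interleaved learners for delayed prediction with full information. In our construction, the scheduler's own actions start the blocks. Our potential argument for a posterior martingale follows Mertens and Zamir [13], whose limit solves $ff''=-1$. Taking a step from the iterate that produced the feedback is a feature of `Banker-OMD` [1], [2]. Importance sampling with a baseline is standard, see e.g. [9], [14].

## II. Notation

We write $[K]=\{1,\dots,K\}$ and identify subsets of $[K]$ with their indicator vectors. Products, quotients and squares of vectors are taken coordinatewise. The Bregman divergence of a convex function $\Psi$ is

$$D_\Psi(x,q)=\Psi(x)-\Psi(q)-\langle\nabla\Psi(q),x-q\rangle .$$

Let $I(p)$ be the standard normal density at its $p$-quantile. This function is symmetric about $1/2$, satisfies $II''=-1$, and has $I(p)\sim p\sqrt{2\ln(1/p)}$ as $p\to0$.

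The letters $c,C,C_0$ denote positive absolute constants, and $C$ may change between statements. Limits in $T$ are taken with all other parameters fixed. Both of our constructions use the scales

$$\sigma_t=\sqrt{T+1-t+T^{0.9}},\qquad 1\le t\le T+1 .$$

They satisfy $\sigma_t\ge T^{0.45}$, $\sigma_1\sim\sqrt T$, $\sum_{t\le T}\sigma_t^{-1}\le2\sqrt T$ and $\sum_{t\le T}\sigma_t^{-2}=O(\ln T)$.

## III. Problem Setting

In slot $t$, the base-station chooses a schedule $A_t$ from a family $\mathcal A\subseteq\{0,1\}^K$. Simultaneously, the environment chooses rates $r_t\in[0,1]^K$. The environment is *reactive*: it may use $A_1,\dots,A_{t-1}$ and private randomness. At the end of slot $t+d_t$, the base-station receives $(t,A_tr_t)$. The delays are fixed in advance and satisfy $0\le d_t\le d$. The base-station knows $T$ and $d$.

We work with the centered rates $y_t=2r_t-\mathbf 1\in[-1,1]^K$.

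**Definition 1** (Pseudo-regret)**.** *The regret of a policy is*

$$\mathfrak R_T=\max_{S\in\mathcal A}\mathbb E\sum_{t=1}^T\big\langle r_t-\tfrac12\mathbf 1,\,S-A_t\big\rangle=\frac12\max_{S\in\mathcal A}\mathbb E\sum_{t=1}^T\langle y_t,S-A_t\rangle .$$

*The minimax regret $\mathfrak R_T^*$ is the infimum over policies of the supremum of $\mathfrak R_T$ over environments and delays.*

Our upper bound holds for every family $\mathcal A$. We apply the lower bound to three families.

1. **$M$-sets.** Here $\mathcal A=\{S:|S|=M\}$, with $m=\min\{M,K-M\}\ge2$. The term $\frac12\mathbf 1$ cancels, so Definition 1 is the regret of [1]. We put $\zeta=\sqrt{(\ln m)/m}$.
2. **Capacity constraints.** We are given groups of users, and $\mathcal A$ consists of all $S$ with $|S\cap G|\le B_G$ for every group $G$. The capacities are integers with $B_G\ge B\ge2$, and each user lies in at most $\Delta\ge1$ groups. We put $\zeta=\sqrt{\ln(\Delta B)/B}$.
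3. **No constraint.** Here $\mathcal A=\{0,1\}^K$, and we put $\zeta=0$.

In the last two families, the term $\frac12\mathbf 1$ is a cost per transmission. This is equivalent to the signed losses used in [4], [7].

All proofs are in the appendix.

## IV. Preliminaries

### A. The Regret Profile

The following lemma collects the facts we need about (1).

**Lemma 1.** *For every $d\ge0$, problem (1) has a unique solution $f_d$ that is continuous on $[0,1]$ and positive on $(0,1)$. It is smooth and strictly concave on $(0,1)$. With $J(p)=2(\sqrt p-p)$,*

$$\max\{\sqrt{d+1}\,I,\ J\}\le f_d\le\min\{\sqrt{d+1}\,I+\sqrt2J,\ \ 2\sqrt p+\sqrt d\,I\}. \tag{2}$$

*The function $h(p)=f_d(p)/(p(1-p))$ is within absolute constant factors of*

$$H(p)=p^{-1/2}+\sqrt{(d+1)\ln\tfrac1{p(1-p)}}. \tag{3}$$

*Moreover, for $x,\varepsilon\in(0,1)$,*

$$h(p)\le C_0\,\varepsilon^{-1/2}h(x)\quad\text{whenever}\quad\varepsilon x\le p\le1-\varepsilon(1-x). \tag{4}$$

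From now on we write

$$f=f_d,\qquad F(x)=\sum_{i=1}^Kf(x_i),\qquad P=\operatorname{conv}\mathcal A,\qquad V=\frac12\max_{x\in P}F(x).$$

For $M$-sets, concavity gives $V=\frac K2f_d(M/K)$.

### B. Roundable Mixed Actions

Our environment hides one independent bit per user. The vector of bits need not be a feasible schedule, so we must be able to repair it cheaply.

**Definition 2** (Roundability)**.** *Let $x\in[0,1]^K$, and let $\theta_i\sim\mathrm{Bernoulli}(x_i)$ be independent. We call $x$ $\varepsilon$-roundable if $\theta$ can be coupled with a random $S^*\in\mathcal A$ so that*

$$\mathbb P[S_i^*\ne\theta_i]\le\varepsilon\,x_i(1-x_i)\quad\text{for every $i$ with }0<x_i<1 .$$

Without constraints, every $x$ is $\varepsilon$-roundable for every $\varepsilon>0$. The other two families also contain enough roundable points.

**Lemma 2.** *For $M$-sets or capacity constraints with $\zeta\le c$, there is a $C\zeta^2$-roundable $x$ with $\frac12F(x)\ge(1-C\zeta)V$.*

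## V. The `Hold-Until-Heard` Environment

Algorithm 1 gives each user a random sign that is slightly correlated with its hidden bit. The sign is redrawn in every slot until the user is served. It is then held for $d$ more slots, which is exactly as long as the base-station stays unaware of it.

A user served with probability $p$ thus reveals one sign every $d+1/p$ slots on average. This is the coefficient in (1).

---

**Algorithm 1:** `Hold-Until-Heard`

**Input:** $x\in[0,1]^K$, $\varepsilon\in(0,1)$, $d$, $T$.
**Output:** centered rates $y_t=y_t^\circ/(1+T^{-0.4})$, with all delays equal to $d$.

1. Draw $\theta_i\sim\mathrm{Bernoulli}(x_i)$ independently. Set $p_i\leftarrow x_i$, $\alpha_i=\varepsilon x_i$ and $\beta_i=1-\varepsilon(1-x_i)$. Retire every user with $x_i\in\{0,1\}$.
2. **For** each slot $t$ and each user $i$:
   - If $i$ is retired, set $y^\circ_{t,i}=0$.
   - If $i$ is held, set $y^\circ_{t,i}=s_i$.
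   - Otherwise the slot is *open* for $i$. If $p_i\notin(\alpha_i,\beta_i)$ or $t>T-d$, retire $i$ and set $y^\circ_{t,i}=0$. If not, do the following.
     - Put $g=f(p_i)/\sigma_t$.
     - Draw a fresh sign $s_i\in\{\pm1\}$ with mean $g(\theta_i-p_i)/(p_i(1-p_i))$.
     - Set $y^\circ_{t,i}=s_i-g/(2p_i)$.
     - After the slot, if $A_{t,i}=1$, set $p_i\leftarrow p_i+gs_i$ and hold $i$ in slots $t+1,\dots,t+d$.

---

Let $\Lambda_i=\max_{[\alpha_i,\beta_i]}h$. For large $T$ we have $g/(p_i(1-p_i))\le\Lambda_i/\sigma_t\le T^{-0.4}$. Hence the signs are well defined and $y_t\in[-1,1]^K$.

The offset $g/(2p_i)$ charges the base-station for information. It is chosen so that, to leading order, all policies do equally badly against $\theta$.

To state this, fix a deterministic policy. Let $\mathcal H_t$ be generated by the signs that were drawn before slot $t$ for users served in the slot of the draw. Let $p_{t,i}$ be the value of $p_i$ at the start of slot $t$.

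**Lemma 3.** *We have $\mathbb E[\theta_i\mid\mathcal H_t]=p_{t,i}$. If a sign is drawn for user $i$ in slot $t$, and $t'=t+1+dA_{t,i}$, then*

$$\mathbb E\Big[\sum_{u=t}^{t'-1}y^\circ_{u,i}(\theta_i-A_{u,i})\,\Big|\,\mathcal H_t\Big]=\sigma_tf(p_{t,i})-\mathbb E[\sigma_{t'}f(p_{t',i})\mid\mathcal H_t]+O(\sigma_t^{-2}).$$

*The implied constant depends only on $x$, $\varepsilon$ and $d$.*

Summing this identity gives our lower bound.

**Theorem 4.** *Let $x$ be $\varepsilon$-roundable, with $0<\varepsilon<1$. Take $S^*$ as in Definition 2, independent of the play given $\theta$. Against Algorithm 1, every policy satisfies*

$$\mathbb E\sum_{t=1}^T\langle y_t,S^*-A_t\rangle\ge(1-5C_0\sqrt\varepsilon)F(x)\sqrt T-o(\sqrt T), \tag{5}$$

*where the error term does not depend on the policy. Consequently,*

$$\liminf_{T\to\infty}\frac{\mathfrak R_T^*}{\sqrt T}\ge\frac12(1-5C_0\sqrt\varepsilon)F(x).$$

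## VI. The `Overwrite-Scheduling` Algorithm

We now give a matching scheduler. A user that belongs to all feasible schedules, or to none, contributes nothing to the regret or to $V$, so we discard such users. The average $\bar x$ of the elements of $\mathcal A$ then lies in $(0,1)^K$. Put

$$\gamma=T^{-0.56},\qquad P_\gamma=(1-\gamma)P+\gamma\bar x .$$

Time is divided into frames of $L$ data slots followed by $d$ guard slots. The guard slots let all data feedback arrive before the next frame starts.

For the guard slots we use the algorithm of [4, Theorem 1]. For any $\mathcal A\subseteq\{0,1\}^K$ and adaptively chosen losses in $[-1,1]^K$, it has pseudo-regret $O(K\sqrt n)$ over $n$ rounds without delay.

---

**Algorithm 2:** `Overwrite-Scheduling`

**Input:** $\mathcal A$, $d$, $T$, frame parameter $L\ge1$.
**Output:** a sequence of schedules in $\mathcal A$.

Set $Y\leftarrow\mathbf 0$. **For** each complete frame, with its slots numbered $1,\dots,L+d$:

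1. Let $\sigma$ be the scale of the slot in which the frame starts. Set
$$q=\arg\max_{x\in P_\gamma}\{\langle Y,x\rangle+\sigma F(x)\},\qquad\phi_i=f(q_i),\qquad x_1=\dots=x_{d+1}=q .$$
2. In data slot $t\le L$, sample $A_t\in\mathcal A$ with mean $x_t$. In guard slot $L+j$, follow the $j$-th of $d$ separate copies of the algorithm of [4].
3. At the end of slot $t+d$, for $1\le t\le L$, process the feedback of slot $t$:
$$\tilde x_i=\begin{cases}x_{t,i}+\phi_iy_{t,i}/\sigma,&A_{t,i}=1,\\ x_{t+d,i},&A_{t,i}=0,\end{cases}\qquad x_{t+d+1}=\arg\min_{x\in P_\gamma}\sum_i\frac{(x_i-\tilde x_i)^2}{q_i\phi_i},$$
$$\mu_t=\sigma(x_{t+d}-x_t)/\phi,\qquad\hat y_t=\mu_t+A_t(y_t-\mu_t)/x_t .$$
4. At the end of the frame, set $Y\leftarrow Y+Z$, where $Z=\sum_{t\le L}\hat y_t$.

Play arbitrarily in a final incomplete frame.

---

Step 3 is the essential one. When a report on user $i$ arrives, the algorithm returns to the value $x_{t,i}$ used for that transmission and takes a step from there. The result *overwrites* the current value. The changes that are discarded become the baseline $\mu_t$ of the estimator.

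To see why this produces the coefficient $d+1/q_i$, rescale the iterates of one frame:

$$w_t=\sigma(x_t-q)/\phi,\qquad W=\{\sigma(x-q)/\phi:x\in P_\gamma\}.$$

Then $\mu_t=w_{t+d}-w_t$. Define also

$$\check y_t=\mu_t+\frac{A_t}{q}(y_t-\mu_t),\qquad e_t=w_{t+d}^2-w_t^2+\frac{A_t}q\big((w_t+y_t)^2-w_{t+d}^2\big).$$

**Lemma 5.** *On every sample path and for every $u\in W$,*

$$\sum_{t=1}^L\langle\phi u,\check y_t\rangle-\frac12\sum_i\phi_i\Big(d+\frac1{q_i}\Big)u_i^2\le\frac12\sum_{t=1}^L\langle\phi,e_t\rangle .$$

If $A_t$ had mean exactly $q$, the mean of $e_t$ would be $2w_ty_t+y_t^2$, which does not involve the delay. The whole cost of the delay sits in the quadratic term on the left, and by (1) this term is the curvature of $F$.

**Theorem 6.** *For every family $\mathcal A$ and all fixed $d$ and $L$, Algorithm 2 satisfies*

$$\mathfrak R_T\le\Big(V+\frac{CdK}{\sqrt L}\Big)\sqrt T+o(\sqrt T),$$

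*uniformly over reactive environments with delays at most $d$.*

## VII. The Minimax Regret

Combining the two constructions gives our main result.

**Theorem 7.** *For each of the three families in Section III and every $d\ge0$, the minimax regret against reactive environments satisfies*

$$(1-C\zeta)V\le\liminf_{T\to\infty}\frac{\mathfrak R_T^*}{\sqrt T}\le\limsup_{T\to\infty}\frac{\mathfrak R_T^*}{\sqrt T}\le V .$$

*For the $M$-set problem of [1],*

$$V=\frac K2\,f_d\Big(\frac MK\Big),\qquad\zeta=\sqrt{\frac{\ln m}m}.$$

*Without constraints, the limit exists and equals $\frac K2\max f_d$ for every $K$.*

**Remark.** For $M$-sets, (2) gives

$$V\le\sqrt{MK}+\tfrac K2I(M/K)\sqrt d .$$

It also identifies two extreme regimes. If $M/K\to0$ and $d\ln(K/M)=o(K/M)$, then $V\sim\sqrt{MK}$, so the delay is free to leading order. If $M/K$ is fixed and $d\to\infty$, then $V\sim\frac K2I(M/K)\sqrt d$.

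Our lower bound also applies to the algorithm of [1]. Under constant delay, its `GreedyPick` rule eventually splits the slots among $d+1$ learners that share no information.

**Corollary 8.** *For $M$-sets with $m\ge2$ and all delays equal to $d$, the worst-case regret of `Banker-OMD-Scheduling` over reactive environments satisfies*

$$\liminf_{T\to\infty}\frac{\mathfrak R_T}{\sqrt T}\ge(1-C\zeta)\sqrt{d+1}\cdot\frac K2f_0\Big(\frac MK\Big),$$

*and $\frac K2f_0(M/K)\ge\sqrt{MK}-M$.*

For large $M\le K/2$, that algorithm therefore exceeds the optimum by a factor of order at least

$$\min\Big\{\sqrt{d+1},\ \sqrt{\frac{K/M}{\ln(K/M)}}\Big\}.$$

**Remark.** The feasible set written in [1] omits the constraints $x_i\le1$, which its sampling step requires. We read the algorithm with these constraints added. Corollary 8 does not depend on the regularizer, or on the rule that turns $x_t$ into a distribution over schedules.

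## VIII. Conclusion

We have found the leading constant of the minimax regret for scheduling under reactive channels and a known delay bound, when $T\to\infty$ and both $M$ and $K-M$ are large. Delay and partial observation enter through the single quantity $d+1/p$.

Our results have three limits. The bounds are not shown to match when $\min\{M,K-M\}$ is small. For oblivious environments we prove only the upper bound. The $o(\sqrt T)$ terms depend on the other parameters, and we have not optimized them.

## Appendix: Technical Proofs

### A. Proof of Lemma 1

We use the following theorem of Taliaferro [15]. Let $v$ be positive and continuous on $(0,1)$, with $\int_0^1p(1-p)v(p)\,dp<\infty$. Then $f''+v/f=0$ has a solution that is positive on $(0,1)$, continuous on $[0,1]$, and zero at both endpoints.

This applies to $v(p)=d+1/p$. Smoothness and strict concavity follow from the equation.

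*Comparison.* Let $g_1,g_2$ be continuous on $[0,1]$, and positive and twice differentiable inside. Suppose that $g_1\le g_2$ at the endpoints and

$$-g_1g_1''\le v\le-g_2g_2'' .$$

At a positive maximum of $g_1-g_2$ we would have $g_1''\ge-v/g_1>-v/g_2\ge g_2''$, which is impossible. Hence $g_1\le g_2$. In particular, the solution is unique.

*Proof of (2).* We have

$$-II''=1,\qquad-JJ''=\frac{1-\sqrt p}p,\qquad-(2\sqrt p)(2\sqrt p)''=\frac1p .$$

The lower bounds follow by comparison. For nonnegative concave functions $a,b$,

$$-(a+b)(a+b)''\ge-aa''-bb'' .$$

Since $2(1-\sqrt p)\ge1-p$, both upper bounds follow as well.

*Proof of (3).* The ratio $J(p)/(p(1-p))$ lies between $p^{-1/2}$ and $2p^{-1/2}$. By the asymptotics, symmetry and continuity of $I$, the ratio $I(p)/(p(1-p))$ is within constant factors of $\sqrt{\ln(1/(p(1-p)))}$. Now apply (2).

*Proof of (4).* In the stated range, $p\ge\varepsilon x$ and $p(1-p)\ge\varepsilon x(1-x)$. Since $\ln\frac1{x(1-x)}\ge1$ and $1+\ln(1/\varepsilon)\le1/\varepsilon$, we get

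$$\ln\frac1{p(1-p)}\le\frac1\varepsilon\ln\frac1{x(1-x)} .$$

Thus $H(p)\le\varepsilon^{-1/2}H(x)$. □

### B. Proof of Lemma 2

*$M$-sets.* Put

$$\rho=M/K,\qquad k=\lceil2+4\sqrt{m\ln m}\,\rceil,\qquad\eta=k/(2m).$$

If $\zeta$ is small enough, then $k\le m$. Let $x_i=0$ for $i\le k$, and let $x_i=\xi:=(M-k/2)/(K-k)$ for $i>k$. Then

$$\xi\ge(1-\eta)\rho,\qquad1-\xi\ge(1-\eta)(1-\rho).$$

So $\xi=(1-\eta)\rho+\eta z$ for some $z\in[0,1]$, and concavity gives $f(\xi)\ge(1-\eta)f(\rho)$. Since $k/K\le\eta$, we obtain

$$F(x)\ge(1-\eta)^2Kf(\rho),\qquad\eta=O(\zeta).$$

The sum $N=\sum_i\theta_i$ has mean $M-k/2$ and variance at most $m$. If $M-k\le N\le M$, form $S^*$ by adding $M-N$ of the first $k$ users to $\theta$. Otherwise declare failure and draw $S^*$ uniformly from $\mathcal A$.

Fix $i>k$ and condition on $\theta_i$. Failure requires the sum of the other bits to deviate from its mean by at least $k/2-1\ge2\sqrt{m\ln m}$. By Bernstein's inequality, this has probability at most

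$$2\exp\Big(-\frac{4m\ln m}{2m+2m/3}\Big)\le\frac2m .$$

Using $\eta\le1/2$, we conclude that

$$\mathbb P[S_i^*\ne\theta_i]\le\frac2m\big(\xi(1-\rho)+(1-\xi)\rho\big)\le\frac8m\,\xi(1-\xi).$$

*Capacity constraints.* Let $x^*$ maximize $F$ on $P$. Put $\eta=2\zeta<1$ and $x=(1-\eta)x^*$. Then $F(x)\ge(1-\eta)F(x^*)$ and $1-x_i\ge\eta$.

Form $S^*$ by deleting from $\theta$ every member of an overloaded group. Given $\theta_i=1$, a group $G\ni i$ is overloaded only if its other bits sum to at least $B_G$. Their sum has mean at most $(1-\eta)B_G$. By the Chernoff bound, this event has probability at most

$$\big(e^\eta(1-\eta)\big)^{B_G}\le e^{-\eta^2B/2}=(\Delta B)^{-2}.$$

Since $\eta\ge1/B$, a union bound gives

$$\mathbb P[S_i^*\ne\theta_i]\le\frac{x_i}{B^2}\le\frac{x_i(1-x_i)}B .$$

Both $8/m$ and $1/B$ are $O(\zeta^2)$ in their respective cases. □

### C. Proofs of Lemma 3 and Theorem 4

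*Proof of Lemma 3.* The history $\mathcal H_t$ determines all feedback from slots before $t$, since a held slot only repeats a sign already recorded. It also determines the state of every user at the start of slot $t$. The feedback of slot $t$ arrives only after slot $t+d$. Hence $A_1,\dots,A_{t+d}$ are $\mathcal H_t$-measurable.

Consider a sign drawn with parameters $p$ and $g$. It takes the value $s$ with probability

$$\tfrac12\big(1+sg/p\big)\ \text{ if }\theta_i=1,\qquad\tfrac12\big(1-sg/(1-p)\big)\ \text{ if }\theta_i=0 .$$

The likelihood of $\mathcal H_t$ is a product of such factors, each involving one bit. The bits therefore remain independent given $\mathcal H_t$, and Bayes' rule updates $p$ to $p+gs$. This proves the first claim.

Now suppose that a sign $s$ is drawn for user $i$ in slot $t$. Write $p=p_{t,i}$ and $A=A_{t,i}$. The formulas above give

$$\mathbb E[s\mid\mathcal H_t]=0,\qquad\mathbb E[s\theta_i\mid\mathcal H_t]=g .$$

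All actions in slots $t,\dots,t'-1$ are $\mathcal H_t$-measurable. So the left side of the identity equals

$$(1+dA)g-\frac g{2p}(p-A)=\frac g2+Ag\Big(d+\frac1{2p}\Big). \tag{6}$$

For the right side, note that $\sigma_t-\sigma_{t'}=(1+dA)/(2\sigma_t)+O(\sigma_t^{-3})$ and $p_{t',i}=p+Ags$. For large $T$, the points $p\pm g$ lie in a fixed compact subinterval of $(0,1)$. Taylor's formula gives

$$\sigma_tf(p)-\mathbb E[\sigma_{t'}f(p_{t',i})\mid\mathcal H_t]=\frac{(1+dA)g}2-\frac{A\sigma_tg^2}2f''(p)+O(\sigma_t^{-2}).$$

By (1), $-\sigma_tg^2f''(p)=g(d+1/p)$. The main terms therefore equal (6). □

*Proof of Theorem 4.* By conditioning on its random seed, we may assume that the policy is deterministic. Users with $x_i\in\{0,1\}$ contribute zero to both sides of (5). Fix any other user $i$, and let $\nu$ be the slot in which it retires. Put $\nu=T+1$ if it never does.

Summing Lemma 3 over the slots in which a sign is drawn gives

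$$\mathbb E\sum_ty^\circ_{t,i}(\theta_i-A_{t,i})=\sigma_1f(x_i)-\mathbb E[\sigma_\nu f(p_{\nu,i})]+O(\ln T). \tag{7}$$

*The cost of retiring.* Let $\ell$ be the affine function that agrees with $f$ at $\alpha_i$ and $\beta_i$. By concavity, $\ell\ge f$ outside $(\alpha_i,\beta_i)$, and $\ell\ge0$ on $[0,1]$.

At time $\nu$, either $p_{\nu,i}\notin(\alpha_i,\beta_i)$ or $\nu>T-d$. Hence

$$\sigma_\nu f(p_{\nu,i})\le\sigma_1\ell(p_{\nu,i})+O(T^{0.45}).$$

The process $p_{t,i}$ is a bounded martingale, so $\mathbb E\,\ell(p_{\nu,i})=\ell(x_i)$. Since $x_i=(1-x_i)\alpha_i+x_i\beta_i$, inequality (4) gives

$$\ell(x_i)=(1-x_i)f(\alpha_i)+x_if(\beta_i)\le2\varepsilon\Lambda_ix_i(1-x_i)\le2C_0\sqrt\varepsilon\,f(x_i). \tag{8}$$

*The cost of rounding.* Given $\theta$ and $\mathcal H_t$, a sign drawn in slot $t$ has mean at most $\Lambda_i/\sigma_t$ in absolute value. The number of slots in which it is used is $\mathcal H_t$-measurable. The offset is at most $\Lambda_i/(2\sigma_t)$. Since the scales decrease,

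$$\Big|\mathbb E\Big[\sum_ty^\circ_{t,i}\,\Big|\,\theta\Big]\Big|\le\frac32\Lambda_i\sum_{t\le T}\frac1{\sigma_t}\le3\Lambda_i\sqrt T .$$

Replacing $\theta_i$ by $S_i^*$ in (7) therefore costs at most

$$3\Lambda_i\sqrt T\cdot\varepsilon x_i(1-x_i)\le3C_0\sqrt\varepsilon\,f(x_i)\sqrt T. \tag{9}$$

Combining (7)–(9), summing over users and dividing by $1+T^{-0.4}$ proves (5).

Each value of $\theta$ defines a reactive environment, and each value of $S^*$ is a fixed comparator. The left side of (5) is an average over such pairs, so it is at most twice the worst-case regret of the policy. □

### D. Proof of Lemma 5

For the given frame, define the norm

$$\|u\|^2=\sum_i\frac{\phi_i}{q_i}u_i^2 .$$

In the rescaled variables, step 3 forms $\tilde w=A_t(w_t+y_t)+(\mathbf 1-A_t)w_{t+d}$. It then takes $w_{t+d+1}$ to be the projection of $\tilde w$ onto $W$ in this norm.

Fix $u\in W$ and put

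$$Q_t=\sum_{j=0}^{d-1}\big\langle\phi,(w_{t+j}-u)^2\big\rangle+\|w_{t+d}-u\|^2 .$$

Since $w_1=\dots=w_{d+1}=\mathbf 0$, we have $Q_1=\sum_i\phi_i(d+1/q_i)u_i^2$. Projection does not increase the distance to $u$, so

$$\begin{aligned}Q_{t+1}-Q_t&\le\Big\langle\phi,\ (w_{t+d}-u)^2-(w_t-u)^2+\frac{A_t}q\big[(w_t+y_t-u)^2-(w_{t+d}-u)^2\big]\Big\rangle\\&=\langle\phi,e_t\rangle-2\langle\phi u,\check y_t\rangle .\end{aligned}$$

Summing over $t\le L$ and using $Q_{L+1}\ge0$ proves the lemma. □

### E. A Technical Lemma for Theorem 6

In this subsection and the next, $C'$ denotes constants that depend only on $\mathcal A$, $d$ and $L$. We put $\eta=T^{-0.01}$ and take $T$ large.

**Lemma 9.** *In every frame, conditionally on the history before the frame,*

$$\mathbb E\max_{x\in P_\gamma}\big\{\langle Z,x\rangle-\sigma D_{-F}(x,q)\big\}\le\mathbb E\sum_{t=1}^L\langle y_t,A_t\rangle+\frac{LF(q)+C'\eta}{2\sigma}.$$

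*Proof.* We keep the norm from Appendix D.

*Step 1: the iterates stay close to $q$.* Both $q_i$ and $1-q_i$ are at least $\gamma/C'$. Hence (3) gives

$$\frac{\phi_i}{q_i}\le C'\gamma^{-1/2},\qquad\frac{h(q_i)}{1-q_i}\le C'\gamma^{-1}\sqrt{\ln T}.$$

Suppose that $\|u\|\le T^{0.15}$ and $x=q+\phi u/\sigma$. Since $|u_i|\le\|u\|\sqrt{q_i/\phi_i}$,

$$\frac{|x_i-q_i|}{q_i(1-q_i)}\le\frac{\|u\|}\sigma\sqrt{\frac{h(q_i)}{1-q_i}}\le C'T^{0.15-0.45+0.28}(\ln T)^{1/4}\le\eta. \tag{10}$$

Let $N=\sum_{t\le L}\|A_t\|$. On every sample path, $N\le C'\gamma^{-1/4}=C'T^{0.14}$. Because $\mathbf 0\in W$,

$$\|w_{t+d+1}\|\le\|w_t\|+\|w_{t+d}\|+\|A_t\| .$$

By induction, all iterates of the frame satisfy $\|w_t\|\le2^LN$. Thus (10) applies to every $x_t$. In particular, $\mathbb E\|A_t\|^2\le2F(q)$, and so

$$\mathbb EN^2\le C'. \tag{11}$$

Coordinatewise, (10) also gives $|q\hat y_t|\le3|\mu_t|+2A_t$ and $|q(\hat y_t-\check y_t)|\le2\eta(|\mu_t|+A_t)$. With $\check Z=\sum_t\check y_t$, it follows that

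$$\|qZ\|\le C'N,\qquad\|q(Z-\check Z)\|\le C'\eta N. \tag{12}$$

*Step 2: the maximizer stays close to $q$.* For $u\in W$, define the concave function

$$G(u)=\langle\phi u,Z\rangle-\sigma^2D_{-F}(q+\phi u/\sigma,\,q).$$

The maximum in the lemma equals $\langle Z,q\rangle+\sigma^{-1}\max_WG$.

Suppose that $|p-q_i|\le\eta q_i(1-q_i)$. Since $f$ is concave and nonnegative, $f(p)\le(1+\eta)\phi_i$. Also $d+1/p\ge(d+1/q_i)/(1+\eta)$. Equation (1) then gives

$$-f''(p)\ge(1-2\eta)\,\frac{d+1/q_i}{\phi_i} .$$

By (10) and Taylor's formula, every $u\in W$ with $\|u\|\le T^{0.15}$ satisfies

$$G(u)\le\langle\phi u,Z\rangle-\frac{1-2\eta}2\sum_i\phi_i\Big(d+\frac1{q_i}\Big)u_i^2\le\|u\|\,\|qZ\|-\frac14\|u\|^2. \tag{13}$$

Let $u^*$ maximize $G$. Since $G(\mathbf 0)=0$, concavity shows that $G\ge0$ on the segment from $\mathbf 0$ to $u^*$. By (12) and (13), any point of this segment with norm at most $T^{0.15}$ has norm at most $C'N$, which is less than $T^{0.15}$. The segment therefore never reaches norm $T^{0.15}$, and $\|u^*\|\le C'N$.

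We now apply the first inequality of (13) at $u^*$. Using (12), the bound $d+1/q_i\le(d+1)/q_i$ and Lemma 5, we obtain

$$\max_WG\le\frac12\sum_{t=1}^L\langle\phi,e_t\rangle+C'\eta N^2. \tag{14}$$

*Step 3: expectations.* Let $\mathcal G_t$ be generated by $y_t$ and everything that happened before slot $t$. Then $\mathbb E[A_t\mid\mathcal G_t]=x_t$.

The iterate $x_{t+d}$ uses only feedback from slots before $t$. So it is $\mathcal G_t$-measurable, even though the algorithm computes it later. Therefore

$$\mathbb E[\hat y_t\mid\mathcal G_t]=y_t \tag{15}$$

and

$$\mathbb E[e_t\mid\mathcal G_t]=2w_ty_t+y_t^2+\Big(\frac{x_t}q-\mathbf 1\Big)\big((w_t+y_t)^2-w_{t+d}^2\big).$$

By (10), the inner product of $\phi$ with the last term is at most $C'\eta(1+N^2)$. Moreover, $\phi w_t=\sigma(x_t-q)$ and $\langle\phi,y_t^2\rangle\le F(q)$. Thus (11) and (14) give

$$\frac1\sigma\,\mathbb E\max_WG\le\mathbb E\sum_{t=1}^L\langle y_t,x_t-q\rangle+\frac{LF(q)+C'\eta}{2\sigma}.$$

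Finally, add $\mathbb E\langle Z,q\rangle=\mathbb E\sum_t\langle y_t,q\rangle$ and use $\mathbb E\langle y_t,x_t\rangle=\mathbb E\langle y_t,A_t\rangle$. □

### F. Proofs of Theorems 6 and 7

*Proof of Theorem 6.* Let $n=\lfloor T/(L+d)\rfloor$. Mark the quantities of frame $k$ with a superscript $(k)$, and define $Y^{(n+1)}$, $\sigma^{(n+1)}$ and $q^{(n+1)}$ by the same rules. Put

$$U_k=\langle Y^{(k)},q^{(k)}\rangle+\sigma^{(k)}F(q^{(k)}).$$

The first-order optimality condition for $q^{(k)}$ gives

$$U_{k+1}-U_k\le\langle Z^{(k)},q^{(k+1)}\rangle-\sigma^{(k)}D_{-F}(q^{(k+1)},q^{(k)})-(\sigma^{(k)}-\sigma^{(k+1)})F(q^{(k+1)}).$$

We also have

$$\sigma^{(k)}-\sigma^{(k+1)}=\frac{L+d}{\sigma^{(k)}+\sigma^{(k+1)}}\ge\frac L{2\sigma^{(k)}} .$$

Apply Lemma 9 and sum over the frames:

$$\mathbb EU_{n+1}\le U_1+\mathbb E\sum_{\text{data slots}}\langle y_t,A_t\rangle+\mathbb E\sum_{k=1}^n\frac L{2\sigma^{(k)}}\big(F(q^{(k)})-F(q^{(k+1)})\big)+C'\eta\sqrt T .$$

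The weights $1/\sigma^{(k)}$ increase, and $0\le F\le2V$ on $P$. Summation by parts bounds the sum over $k$ by $LV/\sigma^{(n)}=O(1)$. Also $U_1\le2V\sigma_1$.

On the other hand, fix $S\in\mathcal A$. By the definition of $q^{(n+1)}$ and by (15),

$$\mathbb EU_{n+1}\ge\mathbb E\big\langle Y^{(n+1)},(1-\gamma)S+\gamma\bar x\big\rangle\ge\mathbb E\sum_{\text{data slots}}\langle y_t,S\rangle-\gamma KT .$$

Since $\gamma T=T^{0.44}$, the data slots contribute at most $V\sqrt T+o(\sqrt T)$ to the regret.

Each guard copy receives its feedback before it is used again. From its point of view, the rest of the system is a randomized adaptive adversary. The $d$ copies therefore contribute $O(dK\sqrt{T/L})$ in total. The incomplete frame contributes $O(1)$. □

*Proof of Theorem 7.* The upper bound follows from Theorem 6 by letting $T\to\infty$ and then $L\to\infty$.

For the first two families with $\zeta$ below a small absolute constant, the lower bound follows from Lemma 2 and Theorem 4. For larger $\zeta$ it follows from $\mathfrak R_T^*\ge0$, once $C$ is large enough.

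Without constraints, apply Theorem 4 to a maximizer of $F$ with $S^*=\theta$, and let $\varepsilon\to0$. □

### G. Proof of Corollary 8

In this proof, $\sigma_t$, $B_t$, $x_t$ and $z_t$ denote the action scales, total investment, mixed actions and updated points of [1]. Under constant delay, the scales are deterministic, increasing for $t>d$, and unbounded.

The saving coefficients, pending or available, always sum to the total investment. The savings available at the start of slot $t$ therefore total $B_{t-1}-\sum_{s=t-d}^{t-1}\sigma_s$. Since `GreedyPick` invests only to cover a shortfall,

$$B_t=\max\Big\{B_{t-1},\ \sum_{s=t-d}^t\sigma_s\Big\}.$$

The window sum eventually increases to infinity. So there is a slot $t_0$, depending only on $d$, from which on the maximum is attained by the window sum. In each such slot, all available savings are spent.

For $t>t_0$, the only available saving is thus the one from slot $t-d-1$. Hence $x_t$ is a deterministic function of $z_{t-d-1}$.

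Let the environment give every user rate $1$ in slots $t\le t_0$. These slots cause no regret. Their loss estimates are zero, so $z_1,\dots,z_{t_0}$ are deterministic. After $t_0$, the algorithm acts on each residue class modulo $d+1$ as a policy without delay that sees only the feedback of that class.

Take $x$ and $\varepsilon$ from Lemma 2, and draw one pair $(\theta,S^*)$. On each residue class, run a copy of Algorithm 1 with this $\theta$, with delay parameter $0$, and with horizon $n=\lfloor(T-t_0)/(d+1)\rfloor$. Give all users equal rates in the remaining slots.

Inequality (5) holds for each class with the same comparator $S^*$. Summing over the classes shows that the worst-case regret is at least

$$(d+1)(1-C\zeta)\frac K2f_0\Big(\frac MK\Big)\sqrt n-o(\sqrt T).$$

This is the first claim. As before, it is trivial when $\zeta$ is too large for Lemma 2. The second claim is the bound $f_0\ge J$ from (2). □
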